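\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{On sharp $L^2$ prediction bounds for stationary ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a stationary process can be predicted from its own past when all that is known about it is an ARMA$(p,q)$ model within $L^2$ distance $\delta$. An earlier inequality of Ganesh, Bose and Rajagopalan applies to a predictor that needs the unobserved path of the model. We find the best possible bound for filters applied to the data, for every model and for every pair of orders, with no margin of stability or invertibility. The extremal transfer function is $(1+z)^q/(1-z)^p$, and for $q\ge1$ the excess error is asymptotic to an explicit multiple of $\delta^{2/(2q+1)}$. When the process and the model are driven by the same noise, we identify the optimal bound with the exponential of a Gaussian feedback capacity.
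\end{abstract}

\section{Introduction}

This paper asks what the $L^2$ distance between an ARMA model $Y_t$ and a true stationary process $X_t$ guarantees about prediction. Let $\hat Y_t$ be the best linear predictor of $Y_t$ from its own past, and let $\sigma=\|\hat Y_t-Y_t\|$. Ganesh, Bose and Rajagopalan \cite[Theorem 3]{GBR} show that
\begin{equation}\label{eq:source}
\|\hat Y_t-X_t\|\le\sigma+\delta,\qquad \delta=\|X_t-Y_t\|,
\end{equation}
when $X$ is purely non-deterministic and $Y_t$ lies in the closed span of $\{X_k:k\le t\}$. They compare this bound with the errors of AR(1) predictors, suggest that it may hold approximately in greater generality, and ask for an extension of their analysis to general ARMA models.

The difficulty with \eqref{eq:source} is that $\hat Y_t$ is computed from $Y_{t-1},Y_{t-2},\dots$, while we observe $X_{t-1},X_{t-2},\dots$. Passing from one to the other requires the Wold decomposition of the true process, which is what the model was supposed to replace. If we simply feed the data to the prediction filter of the model, the error has no bound in terms of $\sigma$ and $\delta$, even for MA(1) models (Example \ref{ex:main}).

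We replace \eqref{eq:source} by a sharp inequality for a predictor $\tilde X_t$ that uses only the model coefficients, the number $\delta$, and the observed past. For every ARMA$(p,q)$ model and every stationary process within distance $\delta$ of it, our main result (Theorem \ref{thm:main}) gives
\begin{equation}\label{eq:main}
\|\tilde X_t-X_t\|\le\sigma F_{p,q}(\delta/\sigma).
\end{equation}
Here $F_{p,q}$ is an explicit integral attached to $(1+z)^q/(1-z)^p$. Both structural hypotheses of \cite{GBR} are dropped. For no $p,q,\sigma,\delta$ can the right side be lowered by another choice of filter, even if those hypotheses are restored. We have $F_{0,0}(\delta)=1+\delta$, whereas $F_{p,q}(\delta)-1$ has exact order $\delta^{2/(2q+1)}$ for $q\ge1$ (Theorem \ref{thm:asymp}). Thus \eqref{eq:source} does not carry over to observed data, even with a multiple of $\delta$ that depends on the orders. We recover it as the limiting case in which the path of the model is observed exactly.

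Section \ref{sec:common} treats the narrower setting in which $X$ and $Y$ are driven by one noise, so that $\delta$ is the $\ell^2$ distance between impulse responses. There too we find the optimal bound for every model, and we find the extremal pure AR and pure MA models. If the noise must also be the innovation of $X$, we obtain the logarithm of the optimal bound, relative to $\sigma$, up to a factor of two. The exponent $2/(2q+1)$ is unchanged.

\section{Literature Review}

Minimax prediction over a convex class of spectra was studied by Hosoya \cite{Hosoya}, Vastola and Poor \cite{VP}, and Franke \cite{Franke}. The guiding principle is to design the predictor for the spectrum of greatest entropy in the class. Gray, Neuhoff and Shields \cite{GNS} showed that the mean square distance between stationary processes dominates the $L^2$ distance between the square roots of their spectral densities. Our Theorem \ref{thm:upper} combines these two known ideas, and we give it a direct proof.

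The closest recent work is that of Kargin, Hajar, Malik and Hassibi \cite{KHMH}, who characterize the minimax Kalman filter when the law of the noise lies in a Wasserstein ball. Acciaio, Hou and Kolleck \cite{AHK} treat an adapted Wasserstein ball over a finite horizon, with the conditional means held fixed. These papers solve a saddle point problem for one given system. We also maximize over all systems of given orders, which is not a convex problem.

Moreover, under the hypotheses of \cite{GBR} there is in general no saddle point. By \eqref{eq:source}, each admissible process can be predicted with error at most $\sigma+\delta$, yet no single filter achieves this for all of them (Theorem \ref{thm:lower}). A gap between min-max and max-min prediction was observed for another class by Shankwitz and Georgiou \cite{SG}. Our lower bound uses a variant of the Douglas--Rudin approximation by quotients of inner functions \cite{DR}.

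For polynomials of given geometric mean, the extremal role of $(1+z)^q$ in integral inequalities is familiar from de Bruijn and Springer \cite{dBS} and Arestov \cite{Arestov}. To handle zeros and poles together we compare integrals over sets of given measure, the device behind Baernstein's star function \cite{Baernstein}.

The variational problem of Section \ref{sec:common} is Kim's formula for Gaussian feedback capacity \cite[Theorem 3.2]{Kim}, which builds on Cover and Pombra \cite{CP} and is examined further in \cite{SXH}. None of our proofs uses its meaning as a capacity. To our knowledge, the sharp bound \eqref{eq:main}, its optimality under the hypotheses of \cite{GBR}, its asymptotics, and the prediction and extremal statements of Section \ref{sec:common} are new.

\section{Preliminaries}

Random variables are complex with mean zero, and stationary means covariance stationary. We write $L$ for the lag operator, $\D$ for the open unit disc, and $z=e^{i\omega}$, $|\omega|\le\pi$, for a point of the unit circle $\T$. An integral with no measure indicated is taken over $\T$ against normalized arc length $m$. The symbol $\|\cdot\|$ is the $L^2$ norm, both for random variables and for functions on $\T$. Put
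\[
M(f)=\exp\int\log|f|.
\]
For $f\in H^2$ we have $|f(0)|\le M(f)$, with equality when $f$ is outer. For this and other standard facts on Hardy spaces see \cite{Duren}.

By the theorems of Wold, Kolmogorov and Szeg\H{o}, the purely non-deterministic stationary processes are those of the form $X_t=h(L)\epsilon_t$, with $(\epsilon_t)$ orthonormal, $h\in H^2$ outer and $h(0)>0$. The sets $\{X_k:k\le t\}$ and $\{\epsilon_k:k\le t\}$ then have the same closed span $\mathcal P_t$, and the least linear prediction error is $h(0)=M(h)$. We call $h$ the Wold function and $\epsilon$ the innovation of $X$.

An ARMA$(p,q)$ model is written in its own Wold form,
\begin{equation}\label{eq:model}
Y_t=g(L)\eta_t,\qquad
g(z)=\sigma\,\frac{\prod_{j=1}^q(1+\beta_jz)}{\prod_{j=1}^p(1-\alpha_jz)},
\end{equation}
with $(\eta_t)$ orthonormal, $\sigma>0$, $|\alpha_j|<1$ and $|\beta_j|\le1$. Then $M(g)=\sigma$. We say that $X$ is \emph{within $\delta$} of the model if $\|X_t-Y_t\|\le\delta$ for all $t$.

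The prediction error filters form the set
\[
\W=\{w\in H^\infty:w(0)=1\}.
\]
The predictor attached to $w$ is $X_t-w(L)X_t$, which involves only the strict past of $X$. It is defined if $X$ has a spectral density, or if the coefficients of $w$ are summable. Its squared error is $\int|w|^2d\mu_X$, where $\mu_X$ is the spectral measure. For $w\in\W$ and integrable $S\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int|w|^2S\ge M(w)^2M(S)\ge M(S).
\end{equation}

\section{A Sharp Prediction Bound}\label{sec:bound}

The filter $\sigma/g$ of the model magnifies any error at the frequencies where $|g|$ is small. We therefore raise $|g|$ before inverting it. Let $f$ be any function on $\T$ with $\log|f|$ integrable. For $\lambda>0$ put
\begin{equation}\label{eq:s}
s=\frac{|f|+\sqrt{|f|^2+4\lambda}}{2},\qquad r=s-|f|=\frac{\lambda}{s}.
\end{equation}
We have $0<r\le\sqrt\lambda$, and $r$ increases continuously from $0$ to $\infty$ with $\lambda$. Given $\delta>0$ there is thus exactly one $\lambda$ with $\|r\|=\delta$. For this $\lambda$ we define
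\[
R_f(\delta)=M(s).
\]
By dominated convergence, $R_f$ is continuous and increasing, and $R_f(\delta)\to M(f)$ as $\delta\to0$. It has two variational descriptions, the second in terms of
\[
\Phi_\mu(x)=\max_{\rho\ge0}\Big\{\log(1+\rho e^{-x})-\frac{\rho^2}{2\mu}\Big\},\qquad\mu>0.
\]

\begin{lemma}\label{lem:var}
With $\rho$ ranging over nonnegative functions,
\begin{align}
\log\frac{R_f(\delta)}{M(f)}
&=\max_{\|\rho\|\le\delta}\int\log\Big(1+\frac{\rho}{|f|}\Big)\label{eq:primal}\\
&=\min_{\mu>0}\Big\{\frac{\delta^2}{2\mu}+\int\Phi_\mu(\log|f|)\Big\}.\label{eq:dual}
\end{align}
\end{lemma}
\begin{proof}
By the definition of $\Phi_\mu$, each candidate in \eqref{eq:primal} is at most each candidate in \eqref{eq:dual}. Since $r(|f|+r)=\lambda$, the concave function $\rho\mapsto\log(1+\rho/|f|)-\rho^2/(2\lambda)$ is largest at $\rho=r$. Hence the candidates $\rho=r$ and $\mu=\lambda$ both give $\int\log(s/|f|)$.
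\end{proof}

We now take $f=g$ in \eqref{eq:s}, with $\|r\|=\delta$, and define
\begin{equation}\label{eq:filter}
w_\delta(z)=\exp\Big(-2\sum_{k\ge1}c_kz^k\Big),\qquad c_k=\int\bar z^k\log s.
\end{equation}
The function $\log s$ is Lipschitz, so its Fourier coefficients are summable by Bernstein's theorem \cite[Section I.6]{Katznelson}. Hence so are the coefficients of $w_\delta$. Also $w_\delta(0)=1$, and $|w_\delta|=R_g(\delta)/s$ on $\T$. Our predictor is $\tilde X_t=X_t-w_\delta(L)X_t$.

\begin{theorem}\label{thm:upper}
Every stationary process $X$ within $\delta$ of the model \eqref{eq:model} satisfies
\[
\|\tilde X_t-X_t\|\le R_g(\delta).
\]
If $X$ is purely non-deterministic with Wold function $h$, then also $R_g(\delta)\le R_h(2\delta)$.
\end{theorem}
\begin{proof}
For $\rho\ge0$, the Cauchy--Schwarz inequality gives $(|g|+\rho)^2\le(|g|+r)(|g|+\rho^2/r)$. We divide by $s^2$ and use $rs=\lambda$ to get
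\[
\frac{(|g|+\rho)^2}{s^2}\le\frac{|g|}{s}+\frac{\rho^2}{\lambda}=1+\frac{\rho^2-r^2}{\lambda}.
\]
Thus, for every nonnegative $\rho\in L^2$,
\begin{equation}\label{eq:key}
\int|w_\delta|^2(|g|+\rho)^2\le R_g(\delta)^2\Big(1+\frac{\|\rho\|^2-\delta^2}{\lambda}\Big).
\end{equation}

For a sequence $V$ of random variables, put
\[
V^{[N]}(z)=N^{-1/2}\Big\|\sum_{k=0}^{N-1}\bar z^kV_{-k}\Big\|.
\]
If $V$ is stationary, $(V^{[N]})^2$ is a Fej\'er mean of its spectral measure. In particular $Y^{[N]}\to|g|$ uniformly. The difference $U=X-Y$ need not be stationary, but
\[
\int(U^{[N]})^2=\frac1N\sum_{k=0}^{N-1}\|U_{-k}\|^2\le\delta^2,
\]
and $|X^{[N]}-Y^{[N]}|\le U^{[N]}$. So $\rho_N=\big|X^{[N]}-|g|\big|$ satisfies $\limsup\|\rho_N\|\le\delta$. Since $|w_\delta|^2$ is continuous, \eqref{eq:key} yields
\[
\int|w_\delta|^2d\mu_X=\lim_N\int|w_\delta|^2(X^{[N]})^2\le R_g(\delta)^2.
\]

If $X$ has Wold function $h$, then $(X^{[N]})^2\to|h|^2$ in $L^1$, so $X^{[N]}\to|h|$ in $L^2$. Hence $d=\big||h|-|g|\big|$ has norm at most $\delta$. Now $s\le|h|+(d+r)$ and $\|d+r\|\le2\delta$, so \eqref{eq:primal} gives the second claim.
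\end{proof}

By the second claim, any sequence of ARMA models converging to a purely non-deterministic $X$ in $L^2$, uniformly in $t$, gives predictors whose errors tend to the optimal value $h(0)$. The orders and roots of the models are unrestricted.

Theorem \ref{thm:upper} also contains \eqref{eq:source}. For any other target $X'_t$ it gives
\[
\|\tilde X_t-X'_t\|\le R_g(\delta)+\|X_t-X'_t\|.
\]
Suppose the observed process is $X=Y$, and let $\delta\to0$. Then $\|\tilde X_t-\hat Y_t\|^2\le R_g(\delta)^2-\sigma^2\to0$, and we obtain \eqref{eq:source} for $X'$.

Among all stationary processes the bound is attained. Indeed, the two-sided filter $sg/|g|$ applied to $\eta$ produces a process within $\delta$ of the model, with spectral density $s^2$, and \eqref{eq:jensen} applies. This process, however, need not have $Y_t$ in its past. To show that the hypotheses of \cite{GBR} do not help, we need an approximation lemma.

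\begin{lemma}\label{lem:approx}
Let $f=e^{\ell}$, where $\ell$ is a bounded measurable complex function on $\T$, and let $\kappa>0$. There are an inner function $\psi$ and an outer function $h$ with $h(0)>0$ such that $\|h-\psi f\|<\kappa$.
\end{lemma}
\begin{proof}
We must approximate $f$ in $L^2$ by quotients $h/\psi$. By bounded convergence we may assume that $\ell$ is continuous and vanishes near $z=1$. As a function of $x=-\cot(\omega/2)\in\mathbb R$, it then has compact support.

For $\tau>0$ let $\theta(z)=\exp(-\tau\frac{1+z}{1-z})$. This inner function has no zeros in $\D$, and its boundary values are $e^{i\tau x}$. For small $\tau$, the formula $\Lambda(e^{i\tau x})=\ell(x)$, $|x|\le\pi/\tau$, defines a continuous function on $\T$ with $\|\Lambda\|_\infty\le\|\ell\|_\infty$. We have $\Lambda\circ\theta=\ell$ outside the arc $|x|>\pi/\tau$, whose measure tends to $0$ with $\tau$. Fix $\tau$ so that $\|e^{\Lambda\circ\theta}-f\|<\kappa/3$.

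Approximating $e^{-\Lambda}$ uniformly, we find a trigonometric polynomial $T$ without zeros on $\T$ such that $|1/T-e^{\Lambda}|<\kappa/3$. Write $T=z^{-n}BQ$, where $n\ge0$, $B$ is a finite Blaschke product, and $Q$ is a polynomial without zeros in $\overline\D$. Put
\[
\psi=B\circ\theta,\qquad h_0=\frac{\theta^n}{Q\circ\theta}.
\]
Then $\psi$ is inner and $h_0/\psi=1/(T\circ\theta)$, so $\|h_0-\psi f\|<2\kappa/3$. The function $h_0$ is bounded and has no zeros in $\D$. Hence $h(z)=h_0(cz)$ is outer for $0<c<1$, and $\|h-h_0\|<\kappa/3$ for $c$ near $1$. Finally, multiply $h$ and $\psi$ by one unimodular constant to make $h(0)>0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X$ range over the purely non-deterministic stationary processes that are within $\delta$ of the model \eqref{eq:model} and satisfy $Y_t\in\mathcal P_t$ for all $t$. Then
\[
\min_{w\in\W}\ \sup_X\|w(L)X_t\|=R_g(\delta).
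\]
Moreover $R_g(\delta)\ge\sigma+\delta$, with equality if and only if the model is white noise.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives the upper bound. For the lower bound fix $w\in\W$ and $0<\delta'<\delta$. Let $s$ be the function \eqref{eq:s} for $g$ and $\delta'$, and put $f=sg/|g|$, so that $\|f-g\|=\delta'$. Since $|f|$ is bounded above and away from $0$, Lemma \ref{lem:approx} applies. Take $h,\psi$ from it with $\kappa<\delta-\delta'$, and set
\[
\epsilon_t=\bar\psi(L)\eta_t,\qquad X_t=h(L)\epsilon_t.
\]
Here $\bar\psi(L)$ is the two-sided filter whose symbol on $\T$ is $\bar\psi$. Since $|\psi|=1$, the sequence $\epsilon$ is orthonormal and $\eta_t=\psi(L)\epsilon_t$. Since $h$ is outer, $\epsilon$ is the innovation of $X$. Therefore $Y_t=(g\psi)(L)\epsilon_t\in\mathcal P_t$, and
\[
\|X_t-Y_t\|=\|h-\psi g\|\le\kappa+\delta'<\delta.
\]
So $X$ is admissible. By \eqref{eq:jensen}, its prediction error is
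\[
\|wh\|\ge\|ws\|-\kappa\|w\|_\infty\ge R_g(\delta')-\kappa\|w\|_\infty.
\]
Let $\kappa\to0$ and then $\delta'\to\delta$.

Finally, \eqref{eq:primal} and the strict convexity of $x\mapsto\log(e^x+\delta)$ give $R_g(\delta)\ge M(|g|+\delta)\ge\sigma+\delta$. The last inequality is strict unless $|g|$ is constant. In that case $g=\sigma$, $r=\delta$ and $R_g(\delta)=\sigma+\delta$.
\end{proof}

It remains to find the worst model of given orders. It has all its zeros at one frequency and all its poles at the opposite frequency. For $0\le\alpha,\beta\le1$ put
\begin{equation}\label{eq:G}
G(z)=\sigma\,\frac{(1+\beta z)^q}{(1-\alpha z)^p},
\end{equation}
and let $\mathcal G$ be the set of transfer functions \eqref{eq:model} with $|\alpha_j|\le\alpha$ and $|\beta_j|\le\beta$. When $\alpha=\beta=1$, this is the set of all ARMA$(p,q)$ models with the given $\sigma$. We define $F_{p,q}=R_G$ for $\sigma=\alpha=\beta=1$. It is finite because $\log|G|$ is integrable, although $G$ may not be in $L^2$.

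\begin{theorem}\label{thm:main}
For all $p,q\ge0$ and $\delta>0$,
\[
\sup_{g\in\mathcal G}R_g(\delta)=R_G(\delta).
\]
In particular, every stationary process within $\delta$ of an ARMA$(p,q)$ model satisfies
\[
\|\tilde X_t-X_t\|\le\sigma F_{p,q}(\delta/\sigma).
\]
No rule for choosing $w\in\W$ from the model and $\delta$ guarantees a smaller number. This remains so for invertible models and purely non-deterministic processes with $Y_t\in\mathcal P_t$.
\end{theorem}
\begin{proof}
Let $E\subset\T$ have measure $\vartheta/\pi$, and let $I$ be the arc $|\omega|\le\vartheta$. For $0\le c\le1$, the two functions $\pm\log|1\pm cz|$ are even in $\omega$ and nonincreasing in $|\omega|$. So the integral over $E$ of any rotation of either function is at most the integral of that function over $I$. The latter is continuous in $c$, and for $0<c<1$ termwise integration of the power series gives
\[
\frac{d}{dc}\int_I\pm\log|1\pm cz|\,dm=\pm\frac{\arg(1\pm ce^{i\vartheta})}{\pi c}\ge0.
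\]
We apply these two facts to each factor of $g\in\mathcal G$ and add, obtaining
\[
\int_E\log|g|\,dm\le\int_I\log|G|\,dm.
\]
With $E=\{\log|g|>y\}$, this gives $\int(\log|g|-y)_+\le\int(\log|G|-y)_+$ for every real $y$. Both logarithms have mean $\log\sigma$, so also
\[
\int(y-\log|g|)_+\le\int(y-\log|G|)_+.
\]
A convex function $\Phi$ on $\mathbb R$ that tends to $0$ at $+\infty$ has the representation $\Phi(x)=\int_{\mathbb R}(y-x)_+\,d\Phi'(y)$. For every such function, Tonelli's theorem now gives
\begin{equation}\label{eq:convex}
\int\Phi(\log|g|)\le\int\Phi(\log|G|).
\end{equation}
The function $\Phi_\mu$ is a maximum of convex functions, and $0\le\Phi_\mu(x)\le\mu e^{-2x}/2$. So \eqref{eq:convex} and \eqref{eq:dual} give $R_g(\delta)\le R_G(\delta)$.

Conversely, for $0<c<1$ the function $g_c(z)=G(cz)$ is an invertible model in $\mathcal G$. Insert the maximizer $r$ for $G$ into formula \eqref{eq:primal} for $g_c$. Fatou's lemma gives $\liminf_{c\to1}R_{g_c}(\delta)\ge R_G(\delta)$.

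The remaining claims follow from Theorems \ref{thm:upper} and \ref{thm:lower} and the scaling $R_{\sigma f}(\delta)=\sigma R_f(\delta/\sigma)$.
\end{proof}

For small $\delta$ the two orders play different roles. The moving average order fixes the exponent, and the autoregressive order affects only the constant.

\begin{theorem}\label{thm:asymp}
As $\delta\to0$, we have $F_{p,0}(\delta)-1\sim\binom{2p}{p}^{1/2}\delta$. For $q\ge1$,
\begin{equation}\label{eq:asymp}
F_{p,q}(\delta)-1\sim\Big[\big(q+\tfrac12\big)\,4^p\Big(\frac{b_q}{\pi}\Big)^{2q}\delta^2\Big]^{1/(2q+1)},
\end{equation}
where $b_q=\mathrm B\big(\frac1q,1-\frac1{2q}\big)$ and $\mathrm B$ is Euler's beta function.
\end{theorem}
\begin{proof}
Here $G=(1+z)^q/(1-z)^p$, and $\lambda\to0$ with $\delta$. If $q=0$, then $r/\lambda=1/s\to1/|G|=|1-z|^p$ uniformly. Hence $\delta\sim\lambda\|1/G\|$ and $\log F_{p,0}(\delta)\sim\lambda\|1/G\|^2$. The claim follows from $\|1/G\|^2=\binom{2p}{p}$.

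Let $q\ge1$, $\nu=1/q$ and $D(y)=m\{|G|\le y\}$. The only zero of $G$ is at $-1$, and $|G(-e^{i\omega})|\sim2^{-p}|\omega|^q$. So
\begin{equation}\label{eq:D}
D(y)\sim Ay^\nu\quad(y\to0),\qquad A=2^{p/q}/\pi,
\end{equation}
and $D(y)/y^\nu$ is bounded on $(0,\infty)$. The function $x=r/s$ satisfies
\[
r^2=\lambda x,\qquad\frac{s}{|G|}=\frac1{1-x},\qquad|G|=\sqrt\lambda\,\frac{1-x}{\sqrt x}.
\]
We integrate over its level sets and use dominated convergence:
\begin{align*}
\log F_{p,q}(\delta)&=\int_0^1D\Big(\sqrt\lambda\,\frac{1-x}{\sqrt x}\Big)\frac{dx}{1-x}
\sim Ab_q\lambda^{\nu/2},\\
\frac{\delta^2}{\lambda}&=\int_0^1D\Big(\sqrt\lambda\,\frac{1-x}{\sqrt x}\Big)dx
\sim\frac{Ab_q\lambda^{\nu/2}}{q+\frac12}.
\end{align*}
The second line uses $\mathrm B(1+\nu,1-\nu/2)=b_q/(q+\frac12)$. Eliminating $\lambda$ gives \eqref{eq:asymp}.
\end{proof}

\section{A Common Driving Noise}\label{sec:common}

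In the proof of Theorem \ref{thm:lower} the innovations of the process and the model differ by an inner function. The example in \cite{GBR} is more special, since one noise drives both and the leading coefficients agree. We therefore consider $X_t=h(L)\eta_t$ with
\begin{equation}\label{eq:ball}
h\in H^2,\qquad h(0)=\sigma,\qquad\|h-g\|\le\delta.
\end{equation}
Fix $\delta>0$, and let
\[
E_g=\inf_{w\in\W}\ \sup_h\|wh\|
\]
be the optimal bound over \eqref{eq:ball}. Let $E_g^\circ$ be the same quantity with $h$ required to be outer, so that $\eta$ is also the innovation of $X$. By Theorem \ref{thm:upper}, $E_g^\circ\le E_g\le R_g(\delta)$.

Call a pair $(u,v)$ feasible if $u\in zH^2$, $v\ge0$, and its cost $\int(|u|^2+v)$ is at most $\delta^2$. Put
\[
K_g=\sup_{(u,v)}\frac12\int\log\frac{|g+u|^2+v}{|g|^2},
\]
and let $C_g$ be the supremum restricted to $u=0$. For real models, $K_g$ and $C_g$ are the capacities, with and without feedback, of the Gaussian channel with noise spectrum $|g|^2$ and power $\delta^2$ \cite{Kim}.

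\begin{theorem}\label{thm:common}
For every model \eqref{eq:model},
\[
\sigma e^{C_g}\le E_g^\circ\le E_g=\sigma e^{K_g}\le\sigma e^{2C_g}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal S\subset L^1$ consist of the functions $|g+u|^2+v$ with $(u,v)$ feasible, and put $\Gamma=\sup_{\mathcal S}M(S)=\sigma^2e^{2K_g}$. The set $\mathcal S$ is bounded in $L^1$, so $\Gamma$ is finite. It is also convex. The combination of two of its elements with weights $c,1-c$ comes from
\begin{align*}
u&=cu_1+(1-c)u_2,\\
v&=cv_1+(1-c)v_2+c(1-c)|u_1-u_2|^2,
\end{align*}
whose cost is the same combination of the two costs.

We first show $E_g^2\le\Gamma$. For $0<\tau<1$ let $\W_\tau$ be the set of $w\in\W$ with $\|w\|_\infty^2\le\Gamma/(\tau\delta^2)$. Given $S\in\mathcal S$, put
\[
S_\tau=(1-\tau)S+\tau(|g|^2+\delta^2)\in\mathcal S.
\]
The outer function $w$ with $|w|^2=M(S_\tau)/S_\tau$ and $w(0)=1$ lies in $\W_\tau$, and $\int|w|^2S\le\Gamma/(1-\tau)$. The set $\W_\tau$ is convex and weakly compact in $H^2$. The payoff $\int|w|^2S$ is linear and continuous in $S$. In $w$ it is convex and, by Fatou's lemma, lower semicontinuous, hence weakly lower semicontinuous. Under these conditions Sion's minimax theorem \cite{Sion} gives
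\[
\min_{\W_\tau}\sup_{\mathcal S}\int|w|^2S=\sup_{\mathcal S}\min_{\W_\tau}\int|w|^2S\le\frac{\Gamma}{1-\tau}.
\]
Every $h$ in \eqref{eq:ball} has $|h|^2\in\mathcal S$, so letting $\tau\to0$ proves the claim.

For $E_g^2\ge\Gamma$, it suffices by \eqref{eq:jensen} to show that $\sup_h\|wh\|^2\ge\int|w|^2S$ for each $w\in\W$ and $S\in\mathcal S$. By continuity we may assume that the cost is below $\delta^2$ and that $v=|k|^2$ for a trigonometric polynomial $k$. Put $h_N=g+u+z^Nk$. By the Riemann--Lebesgue lemma, $\|h_N-g\|^2$ tends to the cost and $\|wh_N\|^2\to\int|w|^2S$. For large $N$, the function $h_N$ satisfies \eqref{eq:ball}.

For the lower bound on $E_g^\circ$ we take $u=0$ and make the perturbation multiplicative. The function $J(x)=\sum_{n\ge1}x^{2n}/(n!)^2$ is a homeomorphism of $[0,\infty)$. Since $g$ is bounded and nonzero almost everywhere, the functions $v=|g|^2J(|k|)$, with $k$ a trigonometric polynomial, are dense among the nonnegative functions in $L^1$. Take such a $v$ with $\int v<\delta^2$, and put
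\[
h_N=g\exp(z^Nk).
\]
For large $N$ this function is outer and $h_N(0)=\sigma$. Expand the exponential, whose series converges uniformly in $z$ and $N$. The cross terms vanish in the limit by the Riemann--Lebesgue lemma, so
\[
\|h_N-g\|^2\to\int v,\qquad\|wh_N\|^2\to\int|w|^2(|g|^2+v).
\]
By density, the supremum of $\|wh\|^2$ over outer $h$ in \eqref{eq:ball} is at least $\int|w|^2(|g|^2+v)$ for every feasible $(0,v)$. Now \eqref{eq:jensen} gives $E_g^\circ\ge\sigma e^{C_g}$.

The inequality $K_g\le2C_g$ is due to Pinsker and Ebert, and we recall the argument of \cite{CP}. The functions $S_\pm=|g\pm u|^2+v$ have average $|g|^2+(|u|^2+v)$. Hence $M(S_+)M(S_-)\le\sigma^4e^{4C_g}$. Since $M(S_-)\ge|(g-u)(0)|^2=\sigma^2$, we get $M(S_+)\le\sigma^2e^{4C_g}$.
\end{proof}

We again look for the worst model. Since $u$ must be analytic, $K_g$ is not computed one frequency at a time, and \eqref{eq:convex} does not apply to it. For pure AR and pure MA models we use subordination instead. The conditional expectation in the proof is the Aleksandrov operator \cite{CMR}.

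\begin{theorem}\label{thm:extremal}
Let $G$ and $\mathcal G$ be as in \eqref{eq:G}. If $p=0$, or if $q=0$ and $\alpha<1$, then
\[
\max_{g\in\mathcal G}E_g=E_G.
\]
For all $p,q,\alpha,\beta$,
\begin{equation}\label{eq:bracket}
\sigma e^{C_G}\le\sup_{g\in\mathcal G}E_g^\circ\le\sup_{g\in\mathcal G}E_g\le\min\{\sigma e^{2C_G},R_G(\delta)\}.
\end{equation}
If $\sigma=\alpha=\beta=1$ and $q\ge1$, then as $\delta\to0$ the number $C_G$ is asymptotic to the right side of \eqref{eq:asymp} with $b_q$ replaced by $q$.
\end{theorem}
\begin{proof}
Let $p=0$. We may assume $q\ge1$ and $\beta>0$. The map $z\mapsto\log(1+\beta z)$ is univalent on $\D$, and its image is convex because $\operatorname{Re}\,(1+\beta z)^{-1}>0$. This image contains the values of each $\log(1+\beta_jz)$. Thus
\[
\log(1+\beta\varphi(z))=\frac1q\sum_{j=1}^q\log(1+\beta_jz)
\]
defines an analytic map $\varphi:\D\to\D$ with $\varphi(0)=0$ and $g=G\circ\varphi$. For $q=0$ we argue in the same way with $\log(1-\alpha z)$. In both cases $G$ is analytic near $\overline\D$.

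Let $z$ be uniform on $\T$. Given $z$, draw $\xi\in\T$ from harmonic measure at the boundary value $\varphi(z)$, which is a point mass if $|\varphi(z)|=1$. Then $\mathbb E[\xi^n\mid z]=\varphi(z)^n$ for $n\ge0$. As $\varphi(0)=0$, the point $\xi$ is uniform too. For a feasible pair $(u,v)$ define
\begin{align*}
U(\xi)&=\mathbb E[u(z)\mid\xi],\\
V(\xi)&=\mathbb E[\,|u(z)|^2+v(z)\mid\xi\,]-|U(\xi)|^2\ge0.
\end{align*}
For $n\ge0$ we have $\mathbb E[U(\xi)\xi^n]=\int u\varphi^n=0$, so $U\in zH^2$. The cost is unchanged, and $(U,V)$ is feasible. Moreover, $|G+U|^2+V$ is the conditional expectation of $|G(\xi)+u(z)|^2+v(z)$ given $\xi$. Therefore
\begin{align*}
\int\log(|G+U|^2+V)
&\ge\mathbb E\log\big(|G(\xi)+u(z)|^2+v(z)\big)\\
&\ge\int\log\big(|G\circ\varphi+u|^2+v\big).
\end{align*}
The first step is Jensen's inequality given $\xi$. In the second we condition on $z$ and use that $\log(|G+a|^2+c)$ is subharmonic for constants $a\in\mathbb C$ and $c\ge0$. Since $M(g)=M(G)$, we conclude that $K_g\le K_G$. Theorem \ref{thm:common} gives $E_g\le E_G$.

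For \eqref{eq:bracket}, put
\[
\Psi_\mu(x)=\max_{v\ge0}\Big\{\frac12\log(1+ve^{-2x})-\frac{v}{2\mu}\Big\}.
\]
This function is convex. The maximum is at $v=(\mu-e^{2x})_+$, so $\Psi_\mu$ vanishes for large $x$. Exactly as in Lemma \ref{lem:var},
\[
C_f=\min_{\mu>0}\Big\{\frac{\delta^2}{2\mu}+\int\Psi_\mu(\log|f|)\Big\}=\int\log^+\frac{y_0}{|f|},
\]
where $y_0>0$ solves $\int(y_0^2-|f|^2)_+=\delta^2$. Now \eqref{eq:convex} gives $C_g\le C_G$, and Fatou's lemma for $G(cz)$ gives $\sup_{\mathcal G}C_g=C_G$. Theorems \ref{thm:main} and \ref{thm:common} then yield \eqref{eq:bracket}.

Finally, by \eqref{eq:D},
\begin{align*}
C_G&=\int_0^{y_0}D(y)\frac{dy}{y}\sim Aq\,y_0^\nu,\\
\delta^2&=\int_0^{y_0}2yD(y)\,dy\sim\frac{Aq\,y_0^{2+\nu}}{q+\frac12}.
\end{align*}
These are the two relations in the proof of Theorem \ref{thm:asymp}, with $q$ in place of $b_q$ and $y_0^2$ in place of $\lambda$.
\end{proof}

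Thus sharing the innovation does not improve the exponent $2/(2q+1)$. It improves the leading constant by a factor of at most $(b_q/q)^{2q/(2q+1)}$, which tends to $1$ as $q\to\infty$.

\section{Model Comparison}

We illustrate the bounds with first order models, where the calculations can be done in closed form.

\begin{example}\label{ex:main}
Let $|a|,|b|<1$, and consider the process and model
\[
X_t=\epsilon_t+a\epsilon_{t-1},\qquad Y_t=\epsilon_t+b\epsilon_{t-1}.
\]
Here $\sigma=1$ and $\delta=|a-b|$, and the hypotheses of \cite{GBR} hold. The filter of the model, applied to the data, has squared error
\[
\Big\|\frac{1+az}{1+bz}\Big\|^2=\Big\|1+\frac{(a-b)z}{1+bz}\Big\|^2=1+\frac{\delta^2}{1-|b|^2}.
\]
This is unbounded as $|b|\to1$ with $\delta$ fixed. For $a=0.74$ and $b=0.999$ the error is about $5.88$, while $\sigma+\delta=1.259$.

To evaluate our bound take $p=q=1$, so that $|G|=|\cot(\omega/2)|$. For $\lambda=\frac14$ we find $s=\frac12\cot(|\omega|/4)$ and $r=\frac12\tan(|\omega|/4)$. Integration gives
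\[
\delta_0=\|r\|=\sqrt{\frac1\pi-\frac14}\approx0.261,
\]
\[
F_{1,1}(\delta_0)=\tfrac12e^{4\mathbf c/\pi}\approx1.605,
\]
where $\mathbf c=\int_0^{\pi/4}\log\cot x\,dx$ is Catalan's constant. So the filter \eqref{eq:filter} has error below $1.61$ in this example. The same guarantee holds for every ARMA$(1,1)$ model with $\sigma=1$ and every stationary process within $\delta_0$ of it.
\end{example}

Table \ref{tab:summary} lists the leading term of the worst case error minus $1$, for $\sigma=1$ and $\delta\to0$. The middle column comes from Theorem \ref{thm:asymp}. The last column is the lower bound of Theorem \ref{thm:extremal}, which holds even when the innovation is shared. For comparison, \eqref{eq:source} would give $\delta$ in every row.

\begin{table}[t]
\caption{Leading Term of the Excess Prediction Error}
\label{tab:summary}
\centering
\begin{tabular}{lcc}
\toprule
Models & Sharp bound & Shared innovation, at least\\
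\midrule
White noise & $\delta$ & --\\
AR(1) & $1.414\,\delta$ & --\\
MA(1) & $0.847\,\delta^{2/3}$ & $0.534\,\delta^{2/3}$\\
ARMA(1,1) & $1.345\,\delta^{2/3}$ & $0.847\,\delta^{2/3}$\\
MA(2) & $0.967\,\delta^{2/5}$ & $0.837\,\delta^{2/5}$\\
ARMA(2,2) & $1.684\,\delta^{2/5}$ & $1.457\,\delta^{2/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The $L^2$ distance to an ARMA model does control prediction from observed data, provided the filter is adjusted to that distance. The best guarantee is $R_g(\delta)$ for a given model and $\sigma F_{p,q}(\delta/\sigma)$ for given orders. Both hold for every stationary process within $\delta$ of the model, and neither can be lowered under the hypotheses of \cite{GBR}.

Our results concern one-step prediction of scalar processes, and the filter needs an upper bound on $\delta$. Two questions remain open in the narrower setting of Section \ref{sec:common}. We have not found the exact value of $E_g^\circ$, and we do not know whether $G$ is extremal for $E_g$ when both $p$ and $q$ are positive.

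\begin{thebibliography}{99}

\bibitem{GBR} A. Ganesh, B. Bose, and A. Rajagopalan, ``On an $L^2$ norm for stationary ARMA processes,'' arXiv:2408.10610.

\bibitem{Hosoya} Y. Hosoya, ``Robust linear extrapolations of second-order stationary processes,'' \emph{Ann. Probab.}, vol. 6, pp. 574--584, 1978.

\bibitem{VP} K. S. Vastola and H. V. Poor, ``Robust Wiener--Kolmogorov theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, pp. 316--327, 1984.

\bibitem{Franke} J. Franke, ``Minimax-robust prediction of discrete time series,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 68, pp. 337--364, 1985.

\bibitem{GNS} R. M. Gray, D. L. Neuhoff, and P. C. Shields, ``A generalization of Ornstein's $\bar d$ distance with applications to information theory,'' \emph{Ann. Probab.}, vol. 3, pp. 315--328, 1975.

\bibitem{KHMH} T. Kargin, J. Hajar, V. Malik, and B. Hassibi, ``Distributionally robust Kalman filtering over finite and infinite horizon,'' arXiv:2407.18837, 2024.

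\bibitem{AHK} B. Acciaio, S. Hou, and E. Kolleck, ``Distributionally robust Kalman filter under adapted Wasserstein ambiguity,'' arXiv:2612.42931, 2026.

\bibitem{SG} C. Shankwitz and T. T. Georgiou, ``Maximum entropy identification and min-max optimal prediction,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991, pp. 617--622.

\bibitem{DR} R. G. Douglas and W. Rudin, ``Approximation by inner functions,'' \emph{Pacific J. Math.}, vol. 31, pp. 313--320, 1969.

\bibitem{dBS} N. G. de Bruijn and T. A. Springer, ``On the zeros of composition-polynomials,'' \emph{Indag. Math.}, vol. 9, pp. 406--414, 1947.

\bibitem{Arestov} V. V. Arestov, ``On integral inequalities for trigonometric polynomials and their derivatives,'' \emph{Math. USSR Izv.}, vol. 18, pp. 1--17, 1982.

\bibitem{Baernstein} A. Baernstein II, ``Integral means, univalent functions and circular symmetrization,'' \emph{Acta Math.}, vol. 133, pp. 139--169, 1974.

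\bibitem{Kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 57--85, 2010.

\bibitem{CP} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, pp. 37--43, 1989.

\bibitem{SXH} J. Su, Y. Xu, and G. Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.

\bibitem{Duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{Katznelson} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press, 2004.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, pp. 171--176, 1958.

\bibitem{CMR} J. A. Cima, A. L. Matheson, and W. T. Ross, \emph{The Cauchy Transform}. American Mathematical Society, 2006.

\end{thebibliography}

\end{document}
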